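# The Irreducible Cost of Guardrail Selection Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that chooses a treatment allocation from an experiment log may require that a designated group lose no more than a tolerance. Recent methods enforce this guardrail under network interference but do not bound the gain they give up. We ask how much gain every safe rule must forgo, even with a correct exposure mapping, all allocations as candidates, and an arbitrarily long log. We determine this worst-case floor exactly for every graph, guarded group, budget, and tolerance. It is the threshold of a fractional partitioning program. Up to a factor of four in the tolerance, it is the smallest cluster size at which every allocation can be broken apart at a cost below the tolerance. With additive effects, the floor is at most one unit's gain. With budget $B$ and tolerance $s$, it is $O(1+(B/s)^2)$ on bounded-degree planar networks, and the square lattice attains this order when $s\ge\sqrt B$. On random regular bipartite networks, it jumps from a constant to a multiple of the population size at an explicit tolerance. For bounded-degree networks, we also give the minimax rate in the number of rounds.

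## 1 Introduction

A ride-hailing platform has run a zone-level incentive experiment and must now decide which zones keep the incentive. It wants as many trips as possible, provided that its underserved zones lose no more than a stated tolerance. Kim, Byun, and Jang [1] give a rule, ESGuard, that meets this guardrail when treatments spill over a network. Their theorem does not cover the trips that the rule gives up. In one of their scenarios, the best safe candidate reaches 59 percent of a greedy benchmark, and ESGuard reaches 54 percent of that candidate's gain.

We study whether better candidates and longer logs can remove such losses. Let the platform consider every allocation, know the exposure mapping, and experiment for as long as it likes. How much gain must it still forgo to be safe?

When effects add across units, the answer is at most one unit's gain. An allocation that is too close to the tolerance to certify can be repaired by withdrawing a harmful treatment. Under interference, this repair can fail.

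Consider the outcome model of [1], where a zone's loss is proportional to $1-\exp(-3e)$ in the treated share $e$ of its neighbors. Scale the loss to twice the incentive's direct lift, and treat a whole district of identical guarded zones with six neighbors each. Every interior zone then loses 0.90 lifts. Withdrawing the incentive from one of them costs it a full lift and returns only 0.39 to its neighbors, so the harm grows. A withdrawal helps only if its interior outweighs its boundary, and the graph determines how large it must then be.

Our contributions are:

- **An exact floor.** On every graph, the minimax regret of safe selection converges to an explicit fragmentation level $\Lambda(s)$. No number of rounds and no adaptive design improves on it (Theorem 1).
- **A clustering formula and finite-log rates.** Ordinary partitions determine $\Lambda(s)$ up to a factor of four in the tolerance and one unit's gain (Theorem 2). On bounded-degree networks, regret is this floor plus a sampling term of order $n^2/(s\sqrt R)$, capped at order $n$ (Theorem 3).
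- **Network-specific consequences.** The floor is a vanishing share of the budget at every proportional tolerance exactly when the relevant treewidth is sublinear. We find its order on lattices and its phase transition on random networks (Corollaries 1–3).

## 2 Related Work

**Safe policy selection.** High-confidence policy improvement [2], CSPI-MT [3], and ESGuard [1] control the probability of an unsafe choice. The closest result to ours is due to Sun [4]. With an estimated constraint and independent units, she shows that no rule is both uniformly feasible and uniformly optimal in large samples. Her theorem assumes a distribution whose optimum is binding and separated from the other feasible policies. Our lower bound uses her indistinguishability argument. We determine how large the separation can be on each network and prove a matching upper bound. When randomized policies are allowed, feasibility can instead be restored by mixing with a strictly feasible policy, as in constrained Markov decision processes [5].

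**Learning under interference.** Viviano [6] and Ananth [7] bound the regret of allocation rules under known capacity constraints. Their bounds vanish as the sample grows, with the other complexity parameters held fixed. Kandiros, Harshaw, and Sävje [8] and Karwa and Airoldi [9] study minimax estimation of network effects. These works concern sampling error. The loss studied here remains as sampling error tends to zero.

**Graph partitioning.** Lovász [10] studies fractional partitions into small sets, and their linear programming dual, as a measure of hyperfiniteness. Our program adapts his. Its dual variables become the response curves that are hardest to certify. We round fractional solutions by the method of Kleinberg and Tardos [11] and use recursive separation as in Lipton and Tarjan [12]. To our knowledge, these quantities have not previously been linked to safe selection.

## 3 Problem Formulation

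**Units, allocations, and exposure.** We use the setting of [1]. The $n$ units form a simple graph with adjacency matrix $A$ and degrees $1\le d_i\le d$. An allocation is a set $U$ of at most $B$ treated units, where $1\le B\le n$. Unit $i$ has own treatment $1_U(i)$ and exposure $e_i(U)=\sum_{j\in U}A_{ij}/d_i$. Its mean outcome at treatment $t$ and exposure $e$ is $\mu_i(t,e)$.

**Gain and guardrail.** Let $\Delta_i(U)=\mu_i(1_U(i),e_i(U))-\mu_i(0,0)$. For a guarded group $P$, the gain and the guardrail effect are

$$W(U)=\sum_{i=1}^n\Delta_i(U),\qquad G(U)=\sum_{i\in P}\Delta_i(U).$$

An allocation is safe if $G(U)\ge -s$, where $s>0$. The status quo $\emptyset$ is always safe. Write $W^*(s)$ for the largest gain of a safe allocation.

**Response class.** Fix nonnegative bounds $M_i,I_i,\theta_i,\lambda_i$. The class $\mathcal F$ contains all responses that are twice differentiable in $e\in[0,1]$ and satisfy:

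- **(A1)** For $i\in P$: $\;|\partial_e^2\mu_i(t,e)|\le M_i$ and $|\partial_e\mu_i(1,e)-\partial_e\mu_i(0,e)|\le I_i$.
- **(A2)** For $i\notin P$: $\;\mu_i(1,e)-\mu_i(0,e)\le\theta_i$ and $\partial_e\mu_i(t,e)\le\lambda_i$.

The curvature bound is that of [1], and their slope bound $L_i$ implies the second bound with $I_i=2L_i$. Condition (A2) caps what one treatment can earn. Set $M_i=I_i=0$ outside $P$ and $\theta_i=\lambda_i=0$ on $P$.

Treating unit $j$ adds at most $v_j=\theta_j+\sum_iA_{ij}\lambda_i/d_i$ to the outcomes outside $P$. With $v(T)=\sum_{j\in T}v_j$, every $T\subseteq U$ therefore satisfies

$$W(U\setminus T)-W(U)\;\ge\;G(U\setminus T)-G(U)-v(T).\tag{1}$$

Let $v_{\max}=\max_jv_j$ and $V=\max_{|U|\le B}v(U)$.

**Logged rounds.** The log has $R$ independent rounds. Each round treats every unit independently with probability $\rho\in(0,1)$. It records the mean outcomes plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$.

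**Safety and regret.** Fix $\alpha\in(0,1/2)$. A possibly randomized rule maps the log to an allocation $\hat U$. The rule is *safe* if $\Pr[G(\hat U)<-s]\le\alpha$ for every $\mu\in\mathcal F$. Its *shortfall* is $W^*(s)-W(\hat U)$.

The minimax regret $\mathrm{Reg}_R(s)$ is the infimum of the $r\ge0$ for which some rule satisfies

$$\Pr\bigl[G(\hat U)\ge-s\ \text{ and }\ W(\hat U)\ge W^*(s)-r\bigr]\ge1-\alpha\qquad\text{for every }\mu\in\mathcal F.$$

## 4 Method

We first bound the effect of withdrawing a set of treatments. This bound defines the floor and suggests a candidate generator. We then state the selection rule and its guarantees. All proofs are in Appendix A.

### 4.1 Withdrawing treatment

Two treatments interact when they share a guarded neighbor, or when one is applied to a guarded neighbor of the other. For $j\ne l$ and $T\subseteq U$, define

$$J_{jl}=\sum_i\frac{M_iA_{ij}A_{il}}{2d_i^2}+\frac{A_{jl}}2\Bigl(\frac{I_j}{d_j}+\frac{I_l}{d_l}\Bigr),\qquad \mathrm{cut}_U(T)=\sum_{j\in T}\sum_{l\in U\setminus T}J_{jl}.$$

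The *profile* $p(T)=(1_T(i),e_i(T))_{i\in P}\in\mathbb R^{2|P|}$ lists the treatments and exposures that $T$ gives the guarded group. It is additive over disjoint sets.

**Lemma 1 (Withdrawal bound).** *Fix an allocation $U$.*

*(i) For every $\mu\in\mathcal F$ there is a vector $z$ with $\langle z,p(U)\rangle=-G(U)$ and*

$$G(U\setminus T)-G(U)\;\ge\;\langle z,p(T)\rangle-\mathrm{cut}_U(T)\qquad\text{for all }T\subseteq U.\tag{2}$$

*(ii) For every $z$ there is a $\mu\in\mathcal F$ with $\langle z,p(U)\rangle=-G(U)$ for which (1) and (2) are equalities for all $T\subseteq U$.*

A withdrawal thus recovers its share of the harm, less a boundary cost. The class $\mathcal F$ allows any linear division of the harm and the full boundary cost.

### 4.2 Fragmentation levels

For a cap $k\ge0$, charge each cluster for its boundary and for its gain above the cap:

$$f_{U,k}(T)=\mathrm{cut}_U(T)+(v(T)-k)_+ .$$

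Define the cheapest partition and its fractional relaxation by

$$\Psi_U(k)=\min_{\Pi\text{ partition of }U}\ \sum_{T\in\Pi}f_{U,k}(T),$$

$$\Phi_U(k)=\min\Bigl\{\sum_{T\subseteq U}x_Tf_{U,k}(T):\ x\ge0,\ \sum_{T\subseteq U}x_Tp(T)=p(U)\Bigr\}.\tag{3}$$

Let $\Psi(k)$ and $\Phi(k)$ be their maxima over $|U|\le B$. The *fragmentation level* and the *clustering level* are

$$\Lambda(s)=\inf\{k\ge0:\Phi(k)<s\},\qquad K(s)=\inf\{k\ge v_{\max}:\Psi(k)<s\}.$$

Both are at most $V$. In words, $K(s)$ is the smallest cap at which every allocation can be broken into clusters for less than the tolerance.

### 4.3 Candidate generation

The partial allocations of [1] stop a greedy search early. Lemma 1 suggests withdrawing whole clusters instead.

> **Algorithm 1 (Cluster withdrawal).** The input is an allocation $U$, a partition $\Pi$ of $U$, a cap $k$, and a guardrail function $G$.
>
> 1. Set $S=U$ and output $S$.
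> 2. For each remaining cluster $T$, compute $g(T)=G(S\setminus T)-G(S)$.
> 3. Stop if no cluster has $g(T)>(v(T)-k)_+$. Otherwise, among the clusters that do, choose one maximizing $[g(T)-(v(T)-k)_+]/v(T)$, read as $\infty$ if $v(T)=0$.
> 4. Remove that cluster from $S$, output $S$, and return to step 2.

**Lemma 2 (Cost of a safety margin).** *Let $\mu\in\mathcal F$, $\psi=\sum_{T\in\Pi}f_{U,k}(T)$, and $u>\psi$. Algorithm 1 outputs an allocation $S$ with $G(S)\ge-u$ and*

$$W(S)\ge W(U)-k-\frac{v(U)\,(-G(U)-u)_+}{u-\psi}.$$

The algorithm produces at most $B+1$ candidates and does not need to know $u$. Run on responses fitted to a training half, it supplies a candidate set for ESGuard.

### 4.4 Selection and guarantees

Estimate each $\mu_i(t,e)$ by the mean of unit $i$'s outcomes at that pair, and abstain if an attainable pair is unrecorded. Let $\tilde W$ and $\tilde G$ be the resulting estimates. Put $\pi=\min(\rho,1-\rho)^{d+1}$ and

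$$R_0=\frac8\pi\log\frac{4n(d+1)}\alpha,\qquad \varepsilon=\sigma\sqrt{\frac{8n\log(2^{n+3}/\alpha)}{\pi R}}.$$

We use the lower-bound rule of [1, 4], with every allocation as a candidate:

$$\hat U\in\arg\max\bigl\{\tilde W(U):\ |U|\le B,\ \ \tilde G(U)-\varepsilon\ge-s\ \text{ or }\ U=\emptyset\bigr\}.\tag{4}$$

**Theorem 1 (Exact floor).** *Fix any graph, guarded group, budget, tolerance, and bounds in (A1)–(A2).*

*(i) If $\Lambda(s)>0$, there is a single $\mu\in\mathcal F$ under which, for every $R$, every safe rule has shortfall at least $\Lambda(s)$ with probability at least $1-\alpha$. This includes rules that choose the logged assignments adaptively.*

*(ii) For every $R$, $\mathrm{Reg}_R(s)\ge\Lambda(s)$. Rule (4) attains*

$$\mathrm{Reg}_R(s)\le\Lambda(s)+O(R^{-1/2})\qquad(R\to\infty).$$

Part (i) applies to any candidate generator, estimator, and confidence band that together give a safe rule. The loss also occurs when the forgone allocation is strictly safe, provided that its slack is too small to detect (Appendix A.2).

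**Theorem 2 (Clustering formula).** *For $k\ge v_{\max}$, $\;\Phi(k)\le\Psi(k)\le4\Phi(k)$. Consequently,*

$$\Lambda(s)\le K(s)\qquad\text{and}\qquad K(4s)\le\max\{\Lambda(s),v_{\max}\}.$$

If all $M_i$ and $I_i$ vanish, singleton clusters cost nothing and $\Lambda(s)\le v_{\max}$. Any larger floor comes from interactions between treatments.

## 5 Results

In this section, $c_0\in(0,1)$ is fixed, and $v_{\max}$ and all $J_{jl}$ are at most $1/c_0$. The positive constants $c,C$ may depend on $c_0,d,\rho,\sigma,\alpha$ and on other parameters named in a statement. They do not depend on $n$, $B$, $s$, or $R$.

### 5.1 Finite logs

**Theorem 3 (Floor and sampling cost).**

*(i) On every graph, for $R\ge R_0$,*

$$\mathrm{Reg}_R(s)\le\min\{V,\ K(s/2)+8V\varepsilon/s\}+3\varepsilon.$$

*(ii) Suppose that $B\ge c_0n$, that $\theta_j\ge c_0$ for all $j\notin P$, and that at least $c_0n$ edges leave $P$. For $n\ge C$, $s\le cn$, and $R\ge R_0$,*

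$$c\min\Bigl\{n,\ K(4s)+\frac{n^2}{s\sqrt R}\Bigr\}\le\mathrm{Reg}_R(s)\le C\min\Bigl\{n,\ K(s/2)+\frac{n^2}{s\sqrt R}\Bigr\}.$$

For bounded degree, the sampling term has the same order on every such network. The networks differ only in the floor.

### 5.2 Treewidth and geometric networks

The *interaction graph* joins $j$ and $l$ when $J_{jl}>0$. Let $\tau$ be the largest treewidth of its subgraphs on at most $B$ units.

**Corollary 1 (When the floor is negligible).** *Suppose that every $v_j$ and every nonzero $J_{jl}$ is at least $c_0$. Then*

$$c\tau-C(s+1)\le\Lambda(s)\le C\bigl(1+B(\tau+1)/s\bigr).$$

*Along a sequence with $B\to\infty$, we therefore have $\Lambda(\delta B)=o(B)$ for every $\delta>0$ if and only if $\tau=o(B)$.*

A *separator* of an $m$-vertex graph is a vertex set whose removal leaves components of at most $2m/3$ vertices.

**Corollary 2 (Geometric networks).**

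*(i) Let $q\ge1$. If every $m$-vertex subgraph of the network has a separator of size $O(m^{1-1/q})$, then $\Lambda(s)\le C(1+(B/s)^q)$.*

*(ii) Take a $q$-dimensional discrete torus of even side at least four, and let $P$ be its even sites. Set $M_i=I_i=1$ on $P$ and $\theta_i=\lambda_i=1$ elsewhere. Then*

$$1+\Lambda(s)\asymp1+\min\{B,(B/s)^q\}.$$

Part (i) holds with $q=2$ for planar graphs [12]. It also holds for nearest-neighbor graphs of points in the plane with a fixed number of neighbors [13], the type of network used in [1]. A tolerance proportional to the budget then leaves a bounded floor. On the square lattice, a tolerance of order $\sqrt B$ leaves a floor of order $B$.

### 5.3 A threshold on random networks

**Corollary 3 (Phase transition).** *Let the network be a uniformly random $d$-regular bipartite graph, $d\ge3$, with $N$ guarded units on one side and $N$ unguarded units on the other. Let $B\ge N$. Set $M_i=M>0$ and $I_i=0$ on $P$, and $\theta_j=1$ and $\lambda_j=0$ elsewhere. Fix $\delta\in(0,1)$, and put*

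$$\delta_c=\frac{M(d-2)}{2d}.$$

*With probability tending to one as $N\to\infty$,*

$$\Lambda(\delta N)\ge cN\quad\text{if }\delta<\delta_c,\qquad\qquad\Lambda(\delta N)\le C\quad\text{if }\delta>\delta_c.$$

The hard response below the threshold is bounded and homogeneous. Unguarded units have $\mu_j=t$, and guarded units have $\mu_i=-\delta e-\frac M2e(1-e)$. Treating every unguarded unit is safe, but no withdrawal of fewer than $cN$ units improves the guardrail.

## 6 Discussion and Conclusion

**Main findings.** A guardrail has a cost that better estimation cannot remove. Its exact worst-case value is the network's fragmentation level. At a tolerance proportional to the population, this cost is bounded on planar networks but can be proportional to the population on expanders.

**Scope and extensions.** The floor is the cost of committing to one allocation under a hard constraint. Suppose instead that the platform may rotate allocations and needs the guardrail only on average. Running a safe optimum for a fraction $1-2\varepsilon/s$ of the slots, and the status quo otherwise, creates the margin that rule (4) needs. For $2\varepsilon\le s$, applying that rule to mixtures gives shortfall at most $2\varepsilon(1+W^*(s)/s)$ on every graph. Accepting a guardrail overshoot of $2\varepsilon$ also removes the floor.

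**Limitations.** The results are worst-case statements. For a fixed response with a strictly safe optimum, the shortfall vanishes as the log grows, and we do not claim that the floor explains the simulated losses in [1]. The general lower bound makes treatment very costly outside one allocation, although Corollary 3 does not need this. Rule (4) searches all allocations, and program (3) has exponentially many variables. Algorithm 1 is efficient only once a starting allocation and a partition are given.

## A Proofs

### A.1 Withdrawal lemmas

**Proof of Lemma 1.** Expanding $J$ gives

$$\mathrm{cut}_U(T)=\sum_i\frac{M_i}2e_i(T)e_i(U\setminus T)+\sum_{i\in T}\frac{I_i}2e_i(U\setminus T)+\sum_{i\in U\setminus T}\frac{I_i}2e_i(T).\tag{5}$$

For $i\in P$, put $\bar e=e_i(U)$ and

$$q_i(t,e)=\frac{M_i}2e(\bar e-e)+1_U(i)\frac{I_i}2\bigl[t(\bar e-e)+(1-t)e\bigr].$$

By (5), $\sum_{i\in P}q_i(1_S(i),e_i(S))=\mathrm{cut}_U(S)$ for every $S\subseteq U$.

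(i) Normalize $\mu_i(0,0)=0$. Let $m_t$ be the slope of the chord of $\mu_i(t,\cdot)$ over $[0,\bar e]$, with $m_0=m_1=0$ if $\bar e=0$. Condition (A1) gives $|m_1-m_0|\le I_i$. It also makes $\mu_i(t,e)+\frac{M_i}2e(\bar e-e)$ concave in $e$. Hence, for $0\le e\le\bar e$,

$$\mu_i(t,e)\ge t\mu_i(1,0)+m_0e+(m_1-m_0)te-\frac{M_i}2e(\bar e-e),$$

with equality at $e=\bar e$.

If $i\notin U$, only $t=0$ occurs. If $i\in U$, substitute

$$te=\tfrac12(t\bar e+e)-\tfrac12\bigl[t(\bar e-e)+(1-t)e\bigr].$$

The bracket is nonnegative and vanishes at $(1,\bar e)$. In both cases we obtain a linear form $\ell_i(t,e)$ such that $\mu_i\ge\ell_i-q_i$ at every pair induced by a subset of $U$. Equality holds at the pair induced by $U$.

Define $z$ by $\sum_{i\in P}\ell_i=-\langle z,p\rangle$. Then $G(S)\ge-\langle z,p(S)\rangle-\mathrm{cut}_U(S)$ for $S\subseteq U$, with equality at $S=U$. Taking $S=U\setminus T$ gives (2).

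(ii) Given $z$, define the forms $\ell_i$ by the same identity and set $\mu_i=\ell_i-q_i$ on $P$. The curvature is $M_i$, and the two slopes differ by at most $I_i$. Outside $P$, set $\mu_i=\theta_it+\lambda_ie$. This response lies in $\mathcal F$ and gives equality in (1) and (2). ∎

**Proof of Lemma 2.** Suppose that the current allocation has $G(S)<-u$. The remaining clusters partition $S$, and $\mathrm{cut}_S(T)\le\mathrm{cut}_U(T)$ for each of them. Applying Lemma 1(i) to $S$ and summing gives

$$\sum_T\bigl[g(T)-(v(T)-k)_+\bigr]\ge-G(S)-\psi>u-\psi .$$

The values $v(T)$ sum to at most $v(U)$. The algorithm therefore continues, and the chosen cluster satisfies

$$g(T)>(v(T)-k)_+,\qquad v(T)\le\frac{v(U)}{u-\psi}\,g(T).$$

By (1), the step loses at most $v(T)-g(T)\le\min\{v(T),k\}$ in gain.

Since $G(\emptyset)=0$, the path reaches $G\ge-u$. If it starts there, the claim is immediate. Otherwise, the step that first reaches this level loses at most $k$. The earlier steps raise $G$ by less than $-G(U)-u$ in total, so they lose at most $v(U)(-G(U)-u)/(u-\psi)$. ∎

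### A.2 Proof of Theorem 1

**The linear program.** The feasible set of (3) is a nonempty polyhedron in the nonnegative orthant and does not depend on $k$. The objective is nonnegative, so the minimum is attained at one of finitely many vertices. It follows that $\Phi$ is continuous, piecewise linear, and nonincreasing. The same holds for $\Psi$. Linear programming duality gives

$$\Phi_U(k)=\max\{\langle z,p(U)\rangle:\ \langle z,p(T)\rangle\le f_{U,k}(T)\text{ for all }T\subseteq U\}.\tag{6}$$

**Lower bound.** Let $k=\Lambda(s)>0$. By continuity, $\Phi_U(k)\ge s$ for some allocation $U$. Since $f_{U,k}\ge0$, scaling down an optimizer of (6) gives a feasible $z$ with $\langle z,p(U)\rangle=s$.

Take the response of Lemma 1(ii). Then $G(U)=-s$, and every $T\subseteq U$ satisfies

$$G(U\setminus T)+s=\langle z,p(T)\rangle-\mathrm{cut}_U(T)\le(v(T)-k)_+ .$$

If $G(U\setminus T)>-s$, the right side is positive and equals $v(T)-k$. Equality in (1) then gives

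$$W(U\setminus T)\le W(U)-k.\tag{7}$$

For $\eta\in[-1,1]$, define $\mu^\eta$ by adding $\eta(t+e)$ to each guarded response and $-Zt$ to the response of each unit outside $U$. These responses lie in $\mathcal F$ for $Z\ge0$. Choose $Z$ so large that $W^\eta(S)\le W^\eta(U)-k$ for all $S\not\subseteq U$ and all such $\eta$.

Note that $G^\eta(S)=G^0(S)+\eta\|p(S)\|_1$, and likewise for $W$. Let $\mathcal B=\{S:G^0(S)\le-s\}$. Two facts follow.

- For $\eta<0$, every $S\in\mathcal B$ is unsafe, because $G^0(S)\neq0$ forces $p(S)\ne0$.
- For $\eta\ge0$, $U$ is safe and every $S\notin\mathcal B$ has $W^\eta(S)\le W^\eta(U)-k$. For $S\subseteq U$, this follows from (7) and $\|p(S)\|_1\le\|p(U)\|_1$.

Under $\mu^\eta$ and $\mu^{\eta'}$, each guarded mean differs by at most $2|\eta-\eta'|$. By the chain rule, the Kullback–Leibler divergence between the two logs is at most $2R|P|(\eta-\eta')^2/\sigma^2$, for any adaptive design. Pinsker's inequality bounds their total variation distance by $|\eta-\eta'|\sqrt{R|P|}/\sigma$.

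A safe rule selects from $\mathcal B$ with probability at most $\alpha$ under every $\mu^{\eta'}$ with $\eta'<0$. Letting $\eta'\uparrow0$ shows that, for $\eta\ge0$,

$$\Pr\nolimits_{\mu^\eta}[\text{shortfall}\ge k]\ge1-\alpha-\eta\sqrt{R|P|}/\sigma.$$

The case $\eta=0$ is part (i). For $\eta>0$, the allocation $U$ is strictly safe. Because $\alpha<1/2$, part (i) implies $\mathrm{Reg}_R(s)\ge\Lambda(s)$.

**Estimation error.** Let $R\ge R_0$. There are at most $2n(d+1)$ attainable triples $(i,t,e)$, each of probability at least $\pi$. By the Chernoff bound, all of them are recorded at least $\pi R/2$ times, except with probability $2n(d+1)e^{-\pi R/8}\le\alpha/2$.

Given such assignments, each error $\tilde W(U)-W(U)$ and $\tilde G(U)-G(U)$ is a centered Gaussian with variance at most $4n\sigma^2/(\pi R)$. A union bound over at most $2^{n+1}$ errors shows that all are at most $\varepsilon$ in absolute value, except with probability $\alpha/2$.

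Thus, with probability at least $1-\alpha$, the output of (4) is safe, $W(\hat U)\ge-\varepsilon$, and

$$W(\hat U)\ge W(S)-2\varepsilon\quad\text{for every allocation }S\text{ with }G(S)\ge-s+2\varepsilon.\tag{8}$$

**Upper bound.** Since $\Phi$ is piecewise linear, there is a $c>0$ with $\Phi(\Lambda(s)+y)\le s-cy$ for all small $y\ge0$. Let $X$ be the largest value of $\sum_Tx_T$ at a vertex of (3), over all allocations. For large $R$, the cap $k=\Lambda(s)+2(X+1)\varepsilon/c$ satisfies

$$s-2\varepsilon-\Phi(k)\ge2X\varepsilon.$$

None of these quantities depends on $\mu$.

Let $U$ be a safe optimum. If $G(U)\ge-s+2\varepsilon$, then (8) bounds the shortfall by $2\varepsilon$. Otherwise, take an optimal vertex $x$ of (3) and write $g(T)=G(U\setminus T)-G(U)$. Multiplying (2) by $x_T$ and summing gives

$$\sum_Tx_T\bigl[g(T)-(v(T)-k)_+\bigr]\ge-G(U)-\Phi_U(k)>2X\varepsilon.$$

Some $T$ therefore has $g(T)>(v(T)-k)_++2\varepsilon$. For this $T$ we have $G(U\setminus T)\ge-s+2\varepsilon$, and (1) gives $W(U\setminus T)\ge W(U)-k$. By (8), the shortfall is at most $k+2\varepsilon=\Lambda(s)+O(R^{-1/2})$. ∎

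### A.3 Proof of Theorem 2

Every partition is feasible in (3), so $\Phi_U\le\Psi_U$. For the converse, fix $U$ and $k\ge v_{\max}$, and write $f=f_{U,k}$. Define the fractional cover value

$$\Psi^*=\min\Bigl\{\sum_{T\subseteq U}x_Tf(T):\ x\ge0,\ \sum_{T\ni j}x_T\ge1\text{ for all }j\in U\Bigr\}.$$

We show that $\Psi_U(k)\le2\Psi^*$ and $\Psi^*\le2\Phi_U(k)$.

**From covers to partitions.** Take an optimal cover, and give each set $T$ an independent exponential clock of rate $x_T$. Assign each unit to the earliest set that contains it. Let $T'\subseteq T$ be the units assigned to $T$. The nonempty sets $T'$ partition $U$.

Two units are separated only if the earliest set containing either one does not contain both. This has probability at most the total weight of the sets containing exactly one of them. Each separated pair lies on two cluster boundaries, so

$$\mathbb E\sum_T\mathrm{cut}_U(T')\le2\sum_Tx_T\,\mathrm{cut}_U(T).$$

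Each $j\in T$ lies in $T'$ with probability at most $x_T$. For $v(T)>0$, convexity gives

$$\mathbb E\,(v(T')-k)_+\le\frac{\mathbb E\,v(T')}{v(T)}\,(v(T)-k)_+\le x_T(v(T)-k)_+ .$$

For $v(T)=0$, this term is zero. Some partition therefore costs at most $2\Psi^*$.

**From covers to profiles.** By duality, there are weights $\nu_j\ge0$ on $U$ with $\nu(U)=\Psi^*$ and $\nu(T)\le f(T)$ for all $T\subseteq U$. Since $k\ge v_{\max}$, we have $\nu_j\le\mathrm{cut}_U(\{j\})$.

By (5), for each $j\in U\setminus P$ we can write $\nu_j=\sum_{i\in P}(m_{ij}+l_{ij})$ with

$$0\le m_{ij}\le\frac{A_{ij}M_i\,e_i(U)}{2d_i},\qquad0\le l_{ij}\le\frac{A_{ij}1_U(i)I_i}{2d_i}.$$

With the convention $0/0=0$, define

$$\zeta(T)=\nu(T\cap P)+\sum_{j\in U\setminus P}\sum_{i\in P}\Bigl(m_{ij}\frac{e_i(T)}{e_i(U)}+l_{ij}1_T(i)\Bigr).$$

This is a linear function of $p(T)$, and $\zeta(U)=\nu(U)$. The terms with $j\in T$ sum to at most $\nu(T\setminus P)$. The terms with $j\notin T$ sum to at most the first two sums in (5). Hence

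$$\zeta(T)\le\nu(T)+\mathrm{cut}_U(T)\le2f(T).$$

So $\zeta/2$ is feasible in (6), and $\Phi_U(k)\ge\Psi^*/2$.

Maximizing over $U$ proves the first claim. The bounds on $\Lambda$ and $K$ follow from their definitions. ∎

### A.4 Proof of Theorem 3

**Part (i).** Work on the event of (8), and let $U$ be a safe optimum. If $G(U)\ge-s+2\varepsilon$, the shortfall is at most $2\varepsilon$. Otherwise $W(U)\le G(U)+V\le2\varepsilon+V$, so the shortfall is at most $V+3\varepsilon$. This settles the case $\varepsilon>s/8$.

For $\varepsilon\le s/8$, put $k=K(s/2)$. By continuity, $U$ has a partition of cost at most $s/2$. Lemma 2 with $u=s-2\varepsilon$ gives an allocation $S$ with

$$G(S)\ge-s+2\varepsilon,\qquad W(S)\ge W(U)-k-8V\varepsilon/s.$$

Now apply (8).

**Part (ii).** The upper bound follows from part (i), since $V\le n/c_0$, $\varepsilon\le Cn/\sqrt R$, and $s\le cn$.

For the lower bound, greedily choose $m=\lfloor c_0n/(2d^2)\rfloor\le B$ edges $(i_l,j_l)$ with $i_l\in P$ and $j_l\notin P$, such that $i_l$ is adjacent to $j_{l'}$ only when $l=l'$. This is possible because each choice excludes at most $2d^2$ edges. Let $Q=\{j_1,\dots,j_m\}$ and $m_0=\lfloor m/4\rfloor$. We may assume that $h=s/m_0\le c_0/2$.

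*The floor.* For $U=Q$, the constraints in (3) force $\sum_{T\ni j_l}x_T=1$ for each $l$. Every $T\subseteq Q$ has $(v(T)-c_0/2)_+\ge c_0|T|/2$. Hence $\Phi(c_0/2)\ge c_0m/2\ge s$, and $\Lambda(s)\ge c_0/2$. Theorems 1 and 2 now give $\mathrm{Reg}_R(s)\ge cK(4s)$.

*The sampling term.* Draw $\xi$ uniformly from $\{0,1\}^m$, and let $\eta=\sigma/(20d\sqrt R)$. Set

$$\mu_{j_l}=c_0t,\qquad\mu_{i_l}=-d_{i_l}(h+\eta\xi_l)e-Zt,$$

and set $\mu_i=-Zt$ for all other units. Take $Z$ large enough that $W(S)\le0$ whenever $S\not\subseteq Q$. For $S\subseteq Q$, write $\xi(S)=\sum_{j_l\in S}\xi_l$. Then

$$G(S)=-h|S|-\eta\xi(S),\qquad W(S)\le(c_0-h)|S|.$$

Except with probability $e^{-m/8}$, at least $m_0$ coordinates of $\xi$ vanish, and then $W^*(s)\ge(c_0-h)m_0$. A safe $S\subseteq Q$ with $\xi(S)\ge|S|/4$ has $|S|\le4hm_0/(4h+\eta)$. Therefore a safe output has shortfall at least

$$r=\frac{c_0m_0}4\cdot\frac\eta{4h+\eta}\ \ge\ c\min\Bigl\{n,\frac{n^2}{s\sqrt R}\Bigr\},$$

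unless the following event occurs:

$$E=\{\hat U\subseteq Q,\ \ |\hat U|>m_0/2,\ \ \xi(\hat U)<|\hat U|/4\}.$$

Let $\mathbb P$ be the joint law of $\xi$ and the log. Let $\mathbb P_0$ be the law in which the log is generated from $\xi=0$, independently of the drawn $\xi$. Hoeffding's inequality gives $\mathbb P_0(E)\le e^{-m_0/16}\le e^{-m/80}$ for large $m$. Also,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{Rm(d\eta)^2}{2\sigma^2}=\frac m{800}.$$

Fano's inequality, $\mathbb P(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2$, yields $\mathbb P(E)\le1/10+O(1/m)$.

For large $n$, the probability of a safe output with shortfall below $r$ is therefore less than $1/2$ for some $\xi$. Hence $\mathrm{Reg}_R(s)\ge r$. Taking the larger of the two lower bounds completes the proof. ∎

### A.5 Proofs of the corollaries

**Recursive separation.** Suppose that every $m$-vertex subgraph of an $N$-vertex graph has a separator of size at most $am^{1-1/q}$. Fix $r\ge1$ and repeatedly separate every component larger than $r$.

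For each $l\ge0$, the separated components with size in $(r(3/2)^l,\,r(3/2)^{l+1}]$ are disjoint. Together they lose at most $aN(r(3/2)^l)^{-1/q}$ vertices. Summing over $l$ shows that removing $O(aNr^{-1/q})$ vertices leaves components of size at most $r$.

**Proof of Corollary 1.** A graph of treewidth at most $\tau$, and each of its subgraphs, has a separator of size at most $\tau+1$ [14]. Apply recursive separation with $q=1$ to the interaction graph on $U$. Use the components and the removed single vertices as clusters.

The interaction graph has degree at most $d^2$, so $\Psi(rv_{\max})\le CB(\tau+1)/r$. Choosing $r$ to make this less than $s$ proves the upper bound, by Theorem 2.

For the lower bound, let $k=K(4s)$. Every allocation has a partition of cost at most $4s$. At most $Cs$ interaction edges join different clusters, and we delete one endpoint of each. Clusters with $v(T)>2k$ cost at least $v(T)/2$, so they contain at most $Cs$ units, and we delete those too.

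The remaining components have at most $2k/c_0$ units. Treewidth is at most the number of deleted vertices plus the size of the largest remaining component. Hence $\tau\le C(s+K(4s))\le C(s+\Lambda(s)+1)$. ∎

**Proof of Corollary 2.** (i) Apply recursive separation to the subgraph induced by $U$ and its neighbors, which has at most $(d+1)B$ vertices. Intersect the components and the removed single vertices with $U$ to obtain clusters.

If two interacting units lie in different clusters, then one of them or a common neighbor was removed. Each removed vertex accounts for at most $d+d^2$ such pairs. Thus $\Psi(rv_{\max})\le CBr^{-1/q}$, and the claim follows from Theorem 2.

(ii) Here every $v_j=1$, and $J_{jl}\ge1/(4q)$ on every lattice edge. For the upper bound, $\Lambda(s)\le V=B$. Also, tile the torus by boxes of side at most $r$, using a uniformly random shift. Each interacting pair is separated with probability $O(1/r)$, or with probability $O(1/\text{side})$ if $r$ exceeds the side, in which case we use a single cluster instead. So $\Psi(r^q)\le CB/r$ for every integer $r\ge1$, which gives $\Lambda(s)\le C(1+(B/s)^q)$.

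For the lower bound, let $U$ be a cube of side $\lfloor B^{1/q}\rfloor$, so that $|U|\ge2^{-q}B$. A subset $T$ with $|T|\le|U|/2$ has at least $|T|^{1-1/q}$ lattice edges to $U\setminus T$ [15].

Let $1\le k\le|U|/4$. A cluster with $|T|\le2k$ costs at least $|T|(2k)^{-1/q}/(4q)$, and a larger cluster costs at least $|T|/2$. Hence $\Psi(k)\ge cBk^{-1/q}$, so $K(4s)\ge c\min\{B,(B/s)^q\}$. Theorem 2 completes the proof. ∎

**Proof of Corollary 3.** Let $Q$ be the unguarded side. For $T\subseteq Q$, let $\Gamma(T)$ be its set of neighbors, and let $k_i$ be the number of neighbors of $i$ in $T$. Then

$$\mathrm{cut}_Q(T)=\frac M{2d^2}\sum_{i\in\Gamma(T)}k_i(d-k_i)\ \ge\ \frac M{2d}\bigl(|\Gamma(T)|-|T|\bigr),\tag{9}$$

because $k_i(d-k_i)\ge d-k_i$ and $\sum_ik_i=d|T|$. Equality holds when every $k_i$ in the sum is $1$ or $d$.

*Below the threshold.* For each $\eta>0$ there is a $\beta>0$ with the following property [16, Theorem 4.16]. With probability tending to one, every $T\subseteq Q$ with $|T|\le\beta N$ has $|\Gamma(T)|\ge(d-1-\eta)|T|$.

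Choose $\eta$ so that $M(d-2-\eta)/(2d)\ge\delta$, and put $k=(1-\delta)\beta N$. If $|T|\le\beta N$, then (9) gives $\mathrm{cut}_Q(T)\ge\delta|T|$. Otherwise $|T|-k\ge\delta|T|$.

The linear form $\delta\sum_{i\in P}e_i(T)=\delta|T|$ is therefore feasible in (6) for $U=Q$, with value $\delta N$. Hence $\Lambda(\delta N)\ge(1-\delta)\beta N$.

*Above the threshold.* Fix an integer $r\ge1$. For $j\in Q$, let $T_j$ be the set of unguarded units within distance $2r$ of $j$. Call $j$ good if its ball of radius $2r+1$ induces a tree. Good units have a common value $|T_j|=b$, which tends to infinity with $r$, and every $|T_j|$ is at most $b$. The expected number of cycles of any fixed length is bounded [17]. With probability tending to one, only $o(N)$ units are therefore not good.

For good $j$, equality holds in (9), and counting tree edges gives $|\Gamma(T_j)|=(d-1)b+1$. Give each good $T_j$ weight $1/b$. Each unit is covered with total weight at most one, since $l\in T_j$ exactly when $j\in T_l$.

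Complete the cover of $Q$ with singletons. Their total weight is $o(N)$, and each costs at most $M/2$. Add the guarded units as singletons, at no cost. With cap $b$, this fractional partition of all units costs at most

$$N\Bigl(\delta_c+\frac M{2db}\Bigr)+o(N).$$

Intersecting its sets with any allocation $U$ gives a feasible point of (3) of no greater cost. Choose $r$ so that $M/(2db)<\delta-\delta_c$. Then $\Phi(b)<\delta N$ for large $N$, and $\Lambda(\delta N)\le b$. ∎
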